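\documentclass[letterpaper,11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Existence of Optimal Controls without Convexity:\\ An Exact Criterion for Constant-Rank Systems with\\ Finitely Many Actions and One Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
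\maketitle

\begin{abstract}
We consider a diffusion driven by one Brownian motion and stopped on leaving a bounded domain. A controller selects its drift and volatility from a finite list of smooth vector fields. Under constant-rank assumptions, we determine exactly when an optimal control exists, in the weak formulation, for every nonnegative continuous running cost. Any two Stratonovich drifts must agree modulo the two corresponding volatilities and their Lie bracket, and any two volatilities which are not equal up to sign must span all the others. Under these conditions there is an optimal feedback. If either fails, then for some smooth cost the infimum is attained on no probability space. For compact action sets and continuous coefficients, we also show that Filippov's convexity condition is needed only among actions whose covariance matrices have a common null vector.
\end{abstract}

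\section{Introduction}

Viscosity solutions describe the value of a degenerate stochastic control problem, but they do not say whether that value is attained. Compactness provides an optimal \emph{relaxed} control, which may mix several actions at each instant. To obtain an ordinary control, one usually assumes that the set of available coefficients is convex, that the noise is nondegenerate, or that the control acts through a change of measure; see~\cite{Davis}, \cite{ENJ}, \cite{FS}, \cite{HL}, \cite{Krylov}. The management model of Gong and Houdr\'e~\cite{GH} has none of these features in general. One Brownian motion drives both a payoff and the quality of a project, and the manager controls the volatility of the payoff. The covariance matrices have rank one and varying ranges, so they are degenerate and do not form a convex set. The problem of finding an optimal control is posed in~\cite{GH} as Problem (SC$'$), while the theorems there concern the value function.

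This paper answers the existence question for smooth systems with one Brownian motion and finitely many actions, in any dimension, under constant-rank assumptions. Write the system as $dX=b_{U}\,dt+\sigma_{U}\circ dW$. Theorem~\ref{thm:main} states that optimal controls exist for all nonnegative continuous running costs if and only if, for all actions $u,v,w$,
\[
b_u-b_v\in\operatorname{span}\{\sigma_u,\sigma_v,[\sigma_u,\sigma_v]\},
\qquad
\sigma_u\neq\pm\sigma_v\ \Longrightarrow\ \sigma_w\in\operatorname{span}\{\sigma_u,\sigma_v\}.
\]
Thus the first bracket of the volatilities can replace convexity, and higher brackets cannot. Moreover, a third action can destroy existence. A controller who runs one of two Brownian coordinates at a time always has an optimal strategy, and with three coordinates this is false.

The main difficulty in proving existence is that a mixture of two actions may be regularizing although each action is degenerate, so that no estimate holds uniformly over the controls. We work with one extremal relaxed control, and prove that second derivatives are determined along its paths wherever its mixture is nondegenerate (Proposition~\ref{prop:hessian}). An optimal stopping problem absorbs the time spent elsewhere. For non-existence, we construct costs which force a half-and-half mixture at every scale. When the first condition fails, the mixture can be read from the position. When the second fails, the third action is used to write the recent path into the state.

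Section~\ref{sec:survey} discusses earlier work. Section~\ref{sec:setting} formulates the problem and the criterion, gives examples, and selects the extremal control. Sufficiency is proved in Section~\ref{sec:existence}, together with the result for compact action sets. Necessity is proved in Section~\ref{sec:nonexistence}.

\section{A Brief Literature Survey}\label{sec:survey}

Existence under convexity goes back to Filippov~\cite{Filippov} and, for diffusions, to Bene\v{s}~\cite{Benes}. General degenerate versions are due to El Karoui, Nguyen and Jeanblanc-Picqu\'e~\cite{ENJ} and to Haussmann and Lepeltier~\cite{HL}. Occupation measures and their extreme points were developed as a tool by Bhatt and Borkar~\cite{BB} and by Kurtz and Stockbridge~\cite{KS}. Davis~\cite{Davis} and Bismut~\cite{Bismut} removed convexity when the control acts by a Girsanov transformation. Under uniform ellipticity it can be removed through the regularity theory of the Bellman equation~\cite{Krylov}, \cite{FS}.

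Less is known when the control turns a degenerate noise. Mandelbaum, Shepp and Vanderbei~\cite{MSV} analyzed a switching problem for two Brownian motions. The same structure arises in principal--agent theory~\cite{CPT}, where Kr\v{s}ek and Possama\"{\i}~\cite{KP} obtain existence by allowing randomization. Whether an optimizer is adapted to the driving noise is a separate question, studied for instance in~\cite{CR}, which we do not address.

On the analytic side, Proposition~\ref{prop:hessian} is a qualitative relative of Lin's second derivative estimate~\cite{Lin}, which requires uniform ellipticity. Occupation estimates for kinetic equations with rough coefficients, uniformly elliptic in the velocity, were recently obtained in~\cite{HZ} and~\cite{LMMNSZ}. The absolute continuity which we prove along the way is of the kind discovered by De Philippis and Rindler~\cite{DPR}; see~\cite{DGMV} for Carnot groups. Our barrier combines the parametrix of Rothschild and Stein~\cite{RS} with the dual form of the weak $(1,1)$ inequality, an idea due to Uy~\cite{Uy} and to Davie and {\O}ksendal~\cite{DO}.

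\section{Basic Settings and Preliminary Results}\label{sec:setting}

\subsection{The Stochastic Control Problem}

Let $T>0$, let $\mathscr{O}\subset\R^d$ be any bounded open set, and let $Q:=(0,T)\times\mathscr{O}$. Points of space-time are written $z=(t,x)$. Let $\U$ be a compact metric space, and let $f$ and $\sigma$ be bounded continuous functions on $\R^{1+d}\times\U$, with values in $\R^d$ and $\R^{d\times k}$.

An \emph{admissible control} from $z_0=(s,x)\in Q$ consists of a filtered probability space satisfying the usual conditions, a $k$-dimensional Brownian motion $W$, a progressively measurable $\U$-valued process $U$, and a solution of
\begin{equation}\label{eq:state}
dX_t=f(Z_t,U_t)\,dt+\sigma(Z_t,U_t)\,dW_t,\qquad X_s=x,\qquad Z_t:=(t,X_t).
\end{equation}
Let $\tau$ be the exit time of $Z$ from $Q$. The control is a \emph{feedback} if $U_t=\mathbf{u}(Z_t)$ for $t<\tau$, with $\mathbf{u}$ Borel. A \emph{running cost} is a continuous function $\ell:\overline{Q}\times\U\to[0,\infty)$.

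\medskip
\noindent\textbf{Problem (E).} Given $z_0$ and $\ell$, find an admissible control which minimizes $\E\int_s^\tau\ell(Z_t,U_t)\,dt$.

\medskip
The generator of the action $u$ is
\[
L^u:=\partial_t+f(\cdot,u)\cdot D_x+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(\cdot,u)D_x^2\big).
\]
By It\^o's formula, the setting includes exit costs $g\in C^{1,2}(\R^{1+d})$ whenever $\ell+L^ug\geq0$.

\subsection{The Criterion}

Suppose that $k=1$. We identify vector fields with first-order operators and write $L^u=\partial_t+b_u+\frac12\sigma_u^2$, where $\sigma_u:=\sigma(\cdot,u)$ and $b_u$ is the Stratonovich drift. For $u\neq v$, define at each point
\[
\D_{uv}:=\operatorname{span}\{\sigma_u,\sigma_v\},\qquad
\D^2_{uv}:=\operatorname{span}\{\sigma_u,\sigma_v,[\sigma_u,\sigma_v]\}.
\]
Let $\mathcal{L}(z)$ be the value at $z$ of the Lie algebra generated by all the fields $\partial_t+b_u$ and $\sigma_u$.

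\begin{assumption}\label{ass:regular}
The set $\U$ is finite with at least two elements, and $k=1$. The fields $b_u$ and $\sigma_u$ are smooth, and bounded together with their derivatives. The dimensions of $\D_{uv}$, $\D^2_{uv}$ and $\mathcal{L}$ are locally constant on $Q$.
\end{assumption}

No ellipticity or hypoellipticity is assumed. For arbitrary smooth fields, these dimensions are locally constant on a dense open set.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:regular}, Problem (E) has a solution for every $z_0\in Q$ and every running cost if and only if the following hold at every point of $Q$, for all $u\neq v$:
\begin{itemize}
\item[(C1)] $b_u-b_v\in\D^2_{uv}$;
\item[(C2)] if $\sigma_u\neq\pm\sigma_v$, then $\sigma_w\in\D_{uv}$ for every $w\in\U$.
\end{itemize}
\end{theorem}

The two implications are proved, in stronger forms, as Theorems~\ref{thm:exist} and~\ref{thm:nonexist}.

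\begin{remark}\label{rem:examples}
\emph{(i)} For $\sigma_u=\partial_{x_u}$ and $b_u=0$, $u=1,\ldots,d$, the criterion holds when $d=2$ and fails when $d\geq3$.

\emph{(ii)} In $\R^3$, the pair $\sigma_1=\partial_1$, $\sigma_2=\partial_2+x_1\partial_3$ satisfies it for all drifts. In $\R^4$, the pair $\sigma_1=\partial_1$, $\sigma_2=\partial_2+x_1\partial_3+\frac12x_1^2\partial_4$ is also bracket generating, but the criterion fails if $b_1-b_2=\partial_4$.

\emph{(iii)} Once the density process is absorbed into the measure, the dynamics of~\cite{GH} take the form
\begin{equation}\label{eq:GH}
dP=(g_U+\lambda_U\Sigma_U)\,dt+\Sigma_U\,dW,\qquad d\Theta=(\vartheta+\lambda_U\varsigma)\,dt+\varsigma\,dW,
\end{equation}
where $\vartheta$ and $\varsigma>0$ are uncontrolled. For a finite menu of actions satisfying Assumption~\ref{ass:regular}, the criterion says that $\Sigma_u=\Sigma_v$ implies $g_u=g_v$. The drift of the payoff must be a function of its volatility, while the production term $\lambda$ is unrestricted. This concerns the dynamics of~\cite{GH} with our domains and costs. Their unbounded domain and signed cost are not covered as they stand.
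\end{remark}

\subsection{An Extremal Relaxed Control}

We return to the general setting of \eqref{eq:state}. A \emph{relaxed control} is a continuous adapted process $X$, together with a progressively measurable process $\Lambda$ of probability measures on $\U$, such that $\chi(Z_t)-\int_s^t\int L^u\chi(Z_r)\Lambda_r(du)\,dr$ is a martingale for every $\chi\in C_c^\infty$. Admissible controls correspond to Dirac-valued $\Lambda$, after enlarging the probability space if necessary. The cost is extended linearly in $\Lambda$.

\begin{lemma}\label{lem:extreme}
For each $z_0$ and $\ell$, there is an optimal relaxed control with $\Lambda_t=\pi(\cdot|Z_t)$ for $t<\tau$, where $\pi$ is a Borel kernel, and with the following property. Let $\mu:=\E\int_s^\tau\delta_{Z_t}dt$ and $L:=\int L^u\pi(du|\cdot)$. For every Borel set $A\subset\U$ there are smooth functions $\chi_n$ such that
\begin{equation}\label{eq:small}
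\E\Big(|\chi_n(Z_\tau)|+\int_s^\tau|L\chi_n(Z_t)|\,dt\Big)\to0,
\end{equation}
and such that, for $\mu$-a.e.\ $z$ and $\pi(\cdot|z)$-a.e.\ $u$,
\begin{equation}\label{eq:limits}
L\chi_n(z)\to0,\qquad \int|\sigma^T(z,v)D_x\chi_n(z)|^2\pi(dv|z)\to0,\qquad L^u\chi_n(z)\to\one_A(u)-\pi(A|z).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Let $\mathcal{M}$ be the set of pairs $(\mathbf{m},\nu)$ of finite positive measures on $\overline{Q}\times\U$ and on $\partial Q$, carried by $\{t\geq s\}$, such that
\[
\int\chi\,d\nu=\chi(z_0)+\int L^u\chi\,d\mathbf{m}\qquad\text{for all smooth }\chi.
\]
Testing with functions of $t$ shows that $\nu$ is a probability measure and that the time marginal of $\mathbf{m}$ is $\nu(\{t'>t\})\,dt$. Hence $\mathcal{M}$ is convex and compact. It contains the occupation measure and exit law of every relaxed control. Minimize $\int\ell\,d\mathbf{m}$ over $\mathcal{M}$, then minimize the mass of $\mathbf{m}$ among the minimizers, and choose an extreme point of the resulting face. It is an extreme point of $\mathcal{M}$.

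Write $\mathbf{m}=\pi(du|t,x)\mu_t(dx)\,dt$. The probability measures $\rho_t:=\mu_t+\nu([s,t]\times\cdot)$, $t<T$, solve a Fokker--Planck equation from $\delta_x$, whose coefficients are those of $L$ multiplied by $d\mu_t/d\rho_t$. This factor lies in $[0,1]$ and equals one in $\mathscr{O}$. By the superposition principle for bounded Borel coefficients~\cite{Figalli}, \cite{Trevisan}, the $\rho_t$ are, for a.e.\ $t$, the marginals of a solution of the corresponding martingale problem. Up to $\tau$ this solution is a relaxed control with kernel $\pi$, and its occupation measure is at most $\mathbf{m}$. Since $\ell\geq0$, the two minimizations force equality. Its exit law is then $\nu$, and it is optimal.

We now use the argument of Douglas~\cite{Douglas}. If the pairs $(L^u\chi,\chi)$ were not dense in $L^1(\mathbf{m})\times L^1(\nu)$, there would be a nonzero pair $(g_1,g_2)$, bounded by one, with $\int g_1L^u\chi\,d\mathbf{m}=\int g_2\chi\,d\nu$ for all $\chi$. Then $((1\pm g_1)\mathbf{m},(1\pm g_2)\nu)\in\mathcal{M}$, contradicting extremality. So we can approximate the pair $(\one_A(u)-\pi(A|z),0)$, and averaging in $u$ gives \eqref{eq:small}. By \eqref{eq:small}, the martingale part of $\chi_n(Z)$ tends to zero in $L^1$, so its quadratic variation tends to zero in probability. A subsequence satisfies \eqref{eq:limits}.\hfill$\Box$

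\section{Existence of Optimal Controls}\label{sec:existence}

The last limit in \eqref{eq:limits} distinguishes between actions, although $\chi_n$ is negligible along the process. We shall show that this forces $\pi(A|z)\in\{0,1\}$. Section~\ref{sub:barrier} constructs a barrier for sets of small measure, Section~\ref{sub:hessian} uses it to control the second derivatives of $\chi_n$, and Section~\ref{sub:exist} concludes.

\subsection{A Barrier for Small Sets}\label{sub:barrier}

Let $V_0,V_1,\ldots,V_m$, $m\geq1$, be smooth vector fields satisfying H\"ormander's condition near a point $z_*$ of a Euclidean space. Write
\[
\nabla\chi:=(V_i\chi)_{1\leq i\leq m},\qquad \nabla^2\chi:=(V_iV_j\chi)_{1\leq i,j\leq m},\qquad L_0:=V_0+\sum_{i=1}^mV_i^2.
\]
The norm of a matrix is its largest entry in absolute value. Let $\dd(z,z')$ be the infimum of those $r$ for which $z$ and $z'$ are joined in unit time by a curve with velocity $\sum_{i\geq0}\alpha_iV_i$, where $|\alpha_0|\leq r^2$ and $|\alpha_i|\leq r$ for $i\geq1$. Balls refer to this metric, which induces the usual topology.

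We use the following results of Rothschild and Stein~\cite{RS} and Nagel, Stein and Wainger~\cite{NSW}. For a detailed treatment in the presence of $V_0$, see~\cite[Sections 3--5]{BZ}.

\begin{theorem}\label{thm:RS}
One can add variables $h$, and replace each $V_i$ by a smooth field $V_i+\sum_l\lambda_{il}(z,h)\partial_{h_l}$, so that H\"ormander's condition persists and the following hold near $(z_*,0)$, for small radii, with some $q\geq3$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] The volume $|B(z,r)|$ is comparable to $r^q$. Each ball carries a \emph{bump}, that is, a smooth $0\leq\eta\leq1$ which equals one on $B(z,r/2)$, is supported in $B(z,3r/4)$, and satisfies $r|\nabla\eta|+r^2|\nabla^2\eta|+r^2|V_0\eta|\leq C$.
\item[(ii)] There are operators $\mathsf{P},\mathsf{S}:C_c^\infty\to C^\infty$ with $L_0\mathsf{P}g=g+\mathsf{S}g$, such that $\mathsf{P}$ has type $2$, $\mathsf{S}$ and $\nabla\mathsf{P}$ have type $1$, and $\mathsf{T}:=(\nabla^2\mathsf{P},V_0\mathsf{P})$ has type $0$.
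\item[(iii)] An operator of type $j$ has, off the diagonal, a kernel bounded by $C\dd(z,\zeta)^{j-q}$. Moving either variable a distance $e\leq\dd(z,\zeta)/2$ changes the kernel by at most $Ce^\alpha\dd(z,\zeta)^{j-q-\alpha}$. For $j\geq1$, the operator is integration against its kernel. The operator $\mathsf{T}$ is bounded on $L^2$, and $|\mathsf{T}\eta|\leq C$ for all bumps.
\end{itemize}
\end{theorem}

The last bound expresses the cancellation property of kernels of type $0$. By Calder\'on--Zygmund theory~\cite[Chapter I]{Stein}, the truncations of the transposed kernel of $\mathsf{T}$ map finite measures to weak $L^1$, uniformly in the truncation. We call the fields of Theorem~\ref{thm:RS} \emph{lifted}, and fix a sufficiently small neighborhood $\N$ of $(z_*,0)$.

\begin{lemma}\label{lem:barrier}
For lifted fields and every $\eps\in(0,1)$, there are $\gamma_0,r_0,A_0>0$ with the following property. If $z\in\N$, $r<r_0$, and $K\subset\overline{B}(z,r)$ is compact with $|K|\leq\gamma_0r^q$, then there is a smooth $\varphi$ with $L_0\varphi\leq-2$ on $K\cap\N$ and, on $\N$,
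\[
|\varphi|\leq\eps r^2,\qquad|\nabla\varphi|\leq\eps r,\qquad|\nabla^2\varphi|+|V_0\varphi|\leq A_0.
\]
\end{lemma}

\noindent\textbf{Proof: Step 1.} We claim that each nonempty open set $O$ in the region considered carries $g\in C_c^\infty(O)$ with $0\leq g\leq C$, $\int g\geq|O|/4$ and $|\mathsf{T}g|\leq C$ on $\overline{\N}$.

Choose a compact $F\subset O$ with $|F|\geq|O|/2$, and let $e$ be small. To each $\zeta\in F$ attach, measurably and from a finite list, a bump $\phi_\zeta$ on a ball of radius $e$ containing $\zeta$, normalized to have integral one. By (iii), $\mathsf{T}\phi_\zeta(z)$ differs from the kernel of $\mathsf{T}$ truncated at distance $4e$ by at most $Ce^\alpha(e+\dd(z,\zeta))^{-q-\alpha}$. This error has bounded integral in $\zeta$. Hence, for every vector measure $\lambda$ on $\overline{\N}$ of norm at most one, $\zeta\mapsto\langle\mathsf{T}\phi_\zeta,\lambda\rangle$ has weak $L^1$ norm at most $C$, and so is bounded by $2C/|F|$ on half of $F$.

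Consider the functions $g=\int_Fw(\zeta)\phi_\zeta\,d\zeta$ with $0\leq w\leq1$ and $\int_Fw=|F|/2$. They form a finite-dimensional compact convex set, and satisfy $0\leq g\leq C$. For each $\lambda$, one of them has $\langle\mathsf{T}g,\lambda\rangle\leq C$. The minimax theorem proves the claim.

\medskip
\noindent\textbf{Step 2.} Cover $\overline{B}(z,r)$ by the half-balls of at most $C\rho^{-q}$ balls $B_l$ of radius $\rho r$, with bounded overlap and with bumps $\eta_l$. If $\gamma_0$ is small in terms of $\rho$, then $|B_l\setminus K|\geq|B_l|/2$. Step 1 gives $g_l\in C_c^\infty(B_l\setminus K)$ with $\int g_l=\int\eta_l$ and $|g_l|+|\mathsf{T}g_l|\leq C$. Put
\[
g:=3\sum_l(g_l-\eta_l),\qquad \varphi:=\mathsf{P}g.
\]
Then $g\leq-3$ on $K$ and $|\mathsf{T}g|\leq C\rho^{-q}$. Each summand has mean zero, so its image under an operator of type $j\in\{1,2\}$ is bounded by $C(\rho r)^{q+\alpha}(\rho r+\dd(\cdot,B_l))^{j-q-\alpha}$. These bounds sum to at most $C\rho^\alpha r^j$. Thus $|\varphi|\leq C\rho^\alpha r^2$ and $|\nabla\varphi|+|\mathsf{S}g|\leq C\rho^\alpha r$, and it remains to take $\rho$ small.\hfill$\Box$

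\subsection{Second Derivatives along a Degenerate Diffusion}\label{sub:hessian}

Let $\N$ be any bounded open set, and let $V_0,\ldots,V_m$ satisfy H\"ormander's condition near $\overline{\N}$. Consider
\begin{equation}\label{eq:form}
L=V_0+\sum_{i,j=1}^ma_{ij}(z)V_iV_j+\sum_{i=1}^mc_i(z)V_i,
\end{equation}
with bounded Borel coefficients and $a+a^T\geq0$. The matrix $a$ need not be symmetric, and $a+a^T$ may be singular on a dense set.

Let $Z$ be a continuous adapted process, started in $\N$ at time $s$, whose exit time satisfies $\tau\leq s+T$. Suppose that, up to $\tau$ and for all smooth $\chi$,
\begin{equation}\label{eq:ito}
d\chi(Z_t)=L\chi(Z_t)\,dt+\nabla\chi(Z_t)\cdot dM_t,\qquad d\langle M\rangle_t=(a+a^T)(Z_t)\,dt,
\end{equation}
where $M$ is a continuous martingale. Let $\mu$ be the occupation measure of $Z$ up to $\tau$.

\begin{proposition}\label{prop:hessian}
If smooth functions $\chi_n$ satisfy \eqref{eq:small}, then $\liminf_n|\nabla^2\chi_n|=0$, $\mu$-a.e.\ on the set where $a+a^T$ is positive definite.
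\end{proposition}

Observe that \eqref{eq:small} persists when $\tau$ is replaced by an earlier stopping time, because
\begin{equation}\label{eq:rep}
|\chi(Z_t)|\leq\E\Big(|\chi(Z_\tau)|+\int_t^\tau|L\chi(Z_r)|\,dr\,\Big|\,\F_t\Big),
\end{equation}
also for stopping times $t\leq\tau$. It persists as well when we restart at a fixed time, conditionally on a past event of positive probability.

\medskip
\noindent\textbf{Proof: Step 1.} Suppose the conclusion fails. After discarding finitely many terms, there is a set $E$ with $\mu(E)>0$ on which $a+a^T$ is uniformly positive definite and $\inf_n|\nabla^2\chi_n|$ is bounded away from zero. Choose $(z_*,a_*)$ in the support of the image of $\mu|_E$ under $z\mapsto(z,a(z))$. We absorb the antisymmetric part of $a_*$ into $V_0$, and make a constant linear change of $V_1,\ldots,V_m$. This reduces us to $a_*=I$.

Lift the fields at $z_*$. At a fixed time, we lift the process by starting the new coordinates from zero and solving $dh_l=Lh_l\,dt+\nabla h_l\cdot dM$, where $L$ is now formed with the lifted fields. Then \eqref{eq:ito} holds for the lifted process, and the derivatives of $\chi_n$ are unchanged. For every $\delta>0$, the process $Z$ spends positive expected time in $E\cap\{|a-I|\leq\delta\}$ arbitrarily near $z_*$. By continuity of paths, for some restarting time in a sufficiently fine grid, the lifted process does so before it leaves the neighborhood of Lemma~\ref{lem:barrier}. We may therefore assume that the fields are lifted, that $\N$ is that neighborhood, and that $|a-I|\leq\delta$ on $E$. The number $\delta$ may be chosen after all constants which depend only on the fields and on the bounds for $a$ and $c$.

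Let $C_0$ bound $r^2|L\eta|$ for bumps of small radius $r$. Fix $\eps\leq1/(8C_0+8)$, small enough for Step 2, and apply Lemma~\ref{lem:barrier}. For $\delta$ and $r_0$ small, $a+a^T\geq I$ on $E$, and every barrier satisfies
\begin{equation}\label{eq:bar}
L\varphi\leq-1\ \text{ on }K\cap E,\qquad|L\varphi|\leq A_1\ \text{ on }\N.
\end{equation}
Let $N$ and then $H$ be large in terms of these constants. Multiplying the $\chi_n$ by a constant, we have $|\nabla^2\chi_n|\geq H$ on $E$.

\medskip
\noindent\textbf{Step 2.} We show that $\mu|_E$ is absolutely continuous. Let $K\subset E$ be compact with $|K|=0$. Take a partition of unity $(\eta_l)$ near $K$, subordinate to balls $B_l$ of radius $r$ centered on $K$, with bounded overlap and with derivative bounds as in Theorem~\ref{thm:RS}(i). Let $\varphi_l$ be the barrier of $K\cap\overline{B}_l$, and $\varphi:=\sum\eta_l\varphi_l$.

Then $L\varphi\leq-1+C\eps\leq-1/2$ on $K$, with $C$ independent of $\eps$. Also $|\varphi|\leq Cr^2$, while $L\varphi$ is bounded independently of $r$ and vanishes outside the $r$-neighborhood $K^r$ of $K$. By \eqref{eq:ito},
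\[
\mu(K)\leq C\mu(K^r\setminus K)+Cr^2\to0.
\]

Shrink $E$ so that $|E|>0$ and the density of $\mu$ is bounded away from zero on $E$. The differentiation theorem in doubling spaces gives a point of $E$ whose balls $B_r$ satisfy
\begin{equation}\label{eq:density}
|\overline{B}_r\setminus E|+\mu(B_r\setminus E)=o(r^q).
\end{equation}

\medskip
\noindent\textbf{Step 3.} We introduce the stopping problem. For small $r$, let $N':=1+8T/r^2$, write $\chi=\chi_n$, and set
\[
\kappa_t:=N\one_{B_r\setminus E}(Z_t)+N'|L\chi(Z_t)|,\qquad\xi:=N'|\chi(Z_\tau)|.
\]
Let $S\geq0$ be the right-continuous version of
\[
S_t:=\operatorname*{ess\,sup}_{t\leq\varsigma\leq\tau}\E\Big(\int_t^\varsigma(\kappa_{t'}-1)\,dt'+\xi\one_{\{\varsigma=\tau\}}\,\Big|\,\F_t\Big),
\]
where $\varsigma$ runs over stopping times. All processes are stopped at $\tau$. By the theory of the Snell envelope~\cite{ElKaroui}, $S+\int_s^\cdot(\kappa-1)$ is a supermartingale. For $\gamma>0$, it is a martingale from any time $t$ until the first later time $D_t$ at which $S\leq\gamma$ or $\tau$ is reached. Taking $\varsigma=\tau$ and using \eqref{eq:rep} gives
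\begin{equation}\label{eq:chiS}
|\chi(Z_t)|\leq S_t+r^2/8.
\end{equation}

Since $\kappa,\xi,S\geq0$, the definition shows that $R:=S+\int_s^\cdot\kappa$ is a submartingale. Therefore
\[
\E(R_{t+h}-R_t)\geq\E\big(((D_t-t)\wedge h)\one_{\{t<\tau\}}\big).
\]
Integrate in $t$, divide by $h$, and let $h\to0$ and then $\gamma\to0$. Right-continuity and Fatou's lemma yield
\begin{equation}\label{eq:maximal}
\E\int_s^\tau\one_{\{S_t>0\}}\,dt\leq\E\Big(\xi+\int_s^\tau\kappa_t\,dt\Big).
\end{equation}

Let $G$ be the closed support of the measure $\E\int_s^\tau\one_{\{S_t=0\}}\delta_{Z_t}dt$. Then $\mu(G^c)$ is at most the left side of \eqref{eq:maximal}. By \eqref{eq:density}, \eqref{eq:small} and the lower bound on the density, we can fix $r$ small, and then $n$ large, so that
\[
|\overline{B}_r\setminus G|\leq\gamma_0r^q,\qquad G\cap B_{r/2}\neq\emptyset,\qquad \overline{B}_{2r}\subset\N.
\]

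\medskip
\noindent\textbf{Step 4.} We next find a time at which a barrier almost touches $\chi$. Fix $\varrho<r/16$ so small that $\nabla^2\chi$ oscillates by at most one on balls of radius $3\varrho$ contained in $B_r$, and put $\gamma:=\varrho^2/2$. For $e\in(0,r/4)$, let $\varphi$ be the barrier of
\[
K:=\{z\in\overline{B}_r:\dd(z,G)\geq e\}.
\]
With $\eta$ a bump on $B_r$, define
\[
\theta:=r^2(1-\eta)+(C_0+1)\varphi,\qquad\psi:=\theta-\chi,\qquad\Psi_t:=S_t+\psi(Z_t).
\]
We have $L\theta\leq-1$ on $K\cap E$, and $|L\theta|+|\nabla^2\theta|\leq A_2$, where $A_2$ is independent of $N$, $H$, $r$ and $e$. The bounds on $\nabla\theta$ and $V_0\theta$ do not depend on $e$ either. We can thus fix $e$ so that $\psi$ varies by at most $\gamma$ over distances $e$ in $\overline{B}_r$.

Let $m_*$ be the essential infimum of $\Psi$, for $dt\otimes\mathbb{P}$, on $\{t<\tau,\ Z_t\in B_r\}$. By right-continuity, almost surely $\Psi_t\geq m_*$ at all such times. By the definition of $G$ and continuity,
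\begin{equation}\label{eq:onG}
\psi\geq m_*\qquad\text{on }G\cap B_r.
\end{equation}
Evaluating at a point of $G\cap B_{r/2}$ and using \eqref{eq:chiS}, we get $m_*\leq r^2/4$. On the other hand, \eqref{eq:chiS} gives $\Psi_t\geq3r^2/4$ whenever $Z_t\notin B_{3r/4}$.

Choose a time $t$ and an event in $\F_t$, of positive probability, on which $t<\tau$, $Z_t\in B_r$ and $\Psi_t<m_*+\gamma$. Let $D\geq t$ be the first time at which $S\leq\gamma$, or $Z\notin B_r$, or $\dd(Z,G)\leq e$. Before $D$ the process lies in $K$, and the drift of $\Psi$ is
\[
1-\kappa+L\theta-L\chi\leq1+L\theta-N\one_{E^c}\leq0,
\]
provided that $N\geq A_2+1$. Hence $\Psi_D\leq m_*+\gamma$ with positive probability. On that event $Z_D\in B_{3r/4}$. Either $S_D\leq\gamma$, or $Z_D$ is within $e$ of $G$, in which case \eqref{eq:onG} gives $S_D\leq2\gamma$.

We therefore have a point $z_1\in B_{3r/4}$ and an event in $\F_D$, of positive probability, on which
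\begin{equation}\label{eq:contact}
Z_D\in B(z_1,\varrho/2),\qquad S_D\leq\varrho^2,\qquad\psi(Z_D)\leq m_*+\gamma.
\end{equation}
From now on, expectations are conditional on this event.

\medskip
\noindent\textbf{Step 5.} Let $D'$ be the minimum of $D+\varrho^2$ and the next exit time from $B(z_1,\varrho)$. Applying \eqref{eq:ito} to a bump shows that this exit has occurred by time $D'$ with probability at most $C_0\varrho^{-2}\E(D'-D)$. Otherwise $D'-D=\varrho^2$, so
\begin{equation}\label{eq:lower}
\E(D'-D)\geq\varrho^2/(C_0+1).
\end{equation}
The supermartingale property and \eqref{eq:contact} give
\begin{equation}\label{eq:budget}
\E\Big(S_{D'}+\int_D^{D'}\kappa_t\,dt\Big)\leq2\varrho^2.
\end{equation}
In particular, the expected time spent outside $E$ during $[D,D']$ is at most $2\varrho^2/N$.

For $N$ large, \eqref{eq:lower} then shows that $B(z_1,\varrho)$ meets $E$. For $H\geq2A_2+2$, there are consequently $i,j$ with $|V_iV_j\psi|\geq H/2$ throughout $B(z_1,3\varrho)$. Let
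\[
K':=\big\{z\in\overline{B}(z_1,\varrho):|\nabla\psi(z)|\leq\sqrt{H}\varrho\big\}.
\]
For $z\in B(z_1,2\varrho)$, the set of $|t|<\varrho$ with $\exp(tV_i)z\in K'$ has length at most $4\varrho/\sqrt{H}$. Integrating in $z$, and using that the flow has Jacobian close to one, we obtain $|K'|\leq CH^{-1/2}\varrho^q\leq\gamma_0\varrho^q$.

We now show that the process nevertheless spends most of $[D,D']$ in $K'$. Let $Y:=\int_D^{D'}\nabla\psi\cdot dM$, and let $\langle Y\rangle$ be its quadratic variation. Since $\Psi_{D'}\geq m_*$, \eqref{eq:contact} gives
\[
Y\geq-\gamma-S_{D'}-\int_D^{D'}|L\psi|\,dt.
\]
As $\E Y=0$, \eqref{eq:budget} yields $\E|Y|\leq C\varrho^2$, with $C$ independent of $N$ and $H$. Doob's weak-type inequality and the Burkholder--Davis--Gundy inequality then give $\E\langle Y\rangle^{1/4}\leq C(\E|Y|)^{1/2}\leq C\varrho$. The time $\vartheta$ spent in $E\setminus K'$ satisfies $\vartheta\leq\varrho^2$ and $H\varrho^2\vartheta\leq\langle Y\rangle$. Therefore
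\[
\E\vartheta\leq\varrho^{3/2}\,\E\vartheta^{1/4}\leq CH^{-1/4}\varrho^2.
\]

Finally, apply \eqref{eq:ito} to the barrier of $K'$ at scale $\varrho$. By \eqref{eq:bar},
\[
\E(D'-D)\leq2\eps\varrho^2+(A_1+1)\big(2/N+CH^{-1/4}\big)\varrho^2.
\]
For $N$ and $H$ large, this contradicts \eqref{eq:lower}.\hfill$\Box$

\subsection{Existence of an Optimal Feedback}\label{sub:exist}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{ass:regular}, (C1) and (C2), for every $z_0\in Q$ and every running cost there is an admissible feedback which is optimal among all relaxed controls.
\end{theorem}

\noindent\textbf{Proof:} It suffices to show that the kernel $\pi$ of Lemma~\ref{lem:extreme} is $\mu$-a.e.\ a Dirac mass. Fix $A\subset\U$, and let $\chi_n$ be as in that lemma.

\medskip
\noindent\textbf{Step 1.} Consider a point $z$ at which the actions charged by $\pi$ all have the same volatility up to sign. Let $u,v$ be two of them. Near $z$, either both volatilities vanish, or $\sigma_v=g\sigma_u$ with $g$ smooth and $g(z)^2=1$. In both cases, (C1) shows that $L^u-L^v$ is, at $z$, a multiple of the first-order operator $\sigma_u$. If \eqref{eq:limits} holds at $z$, then $\sigma_u\chi_n(z)\to0$, so $\one_A(u)=\one_A(v)$. Thus $\pi(A|z)\in\{0,1\}$.

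\medskip
\noindent\textbf{Step 2.} At every other point, (C2) shows that the charged volatilities span $\D:=\operatorname{span}\{\sigma_w:w\in\U\}\neq\{0\}$. It also gives $\dim\D=\max\dim\D_{uv}$ throughout $Q$, so this dimension is locally constant. Take a local frame $V_1,\ldots,V_m$ of $\D$, and $V_0:=\partial_t+b_{u_0}$ for a fixed action $u_0$.

By (C1) and the constant rank of $\D^2_{uu_0}$, the field $b_u-b_{u_0}$ is locally a smooth combination of the $V_i$ and $[V_i,V_j]$, $i,j\geq1$. Hence every $L^u$, and also $L$, has the form \eqref{eq:form}. The martingale part of $Z$ is tangent to $\D$, and its coordinates in the frame define the martingale $M$ of \eqref{eq:ito}. For $L$, the matrix $a+a^T$ is positive definite at the points under consideration.

The fields $V_0,\ldots,V_m$ generate $\mathcal{L}$, which defines a foliation by the Frobenius theorem. Local first integrals are constant along $Z$. So $Z$ stays in one leaf, on which H\"ormander's condition holds. Cover this leaf by countably many small coordinate balls. Apply Proposition~\ref{prop:hessian} in each of them, to the process restarted there at rational times. We obtain $\liminf|\nabla^2\chi_n(z)|=0$ for $\mu$-a.e.\ point $z$ under consideration.

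By \eqref{eq:limits}, also $\nabla\chi_n(z)\to0$. Along a subsequence depending on $z$, we conclude that $(L^u-L)\chi_n(z)\to0$ for all $u$. Again \eqref{eq:limits} gives $\pi(A|z)\in\{0,1\}$. Since $A$ was arbitrary, the proof is complete.\hfill$\Box$

\medskip
The same argument gives a sufficient condition which needs neither smoothness nor finitely many actions.

\begin{theorem}\label{thm:compact}
Let $\U$ be compact metric, let $f$ and $\sigma$ be bounded and continuous, with $k$ arbitrary, and let $\ell$ be a running cost. Suppose that, for all $z\in Q$ and $\xi\in\R^d\setminus\{0\}$, the set
\[
\big\{(\sigma\sigma^T(z,u),f(z,u),r):\ u\in\U,\ \sigma^T(z,u)\xi=0,\ r\geq\ell(z,u)\big\}
\]
is convex or empty. Then Problem (E) has an optimal feedback for every $z_0\in Q$.
\end{theorem}

\noindent\textbf{Proof:} Repeat Step 2 with $V_0=\partial_t$ and $V_i=\partial_{x_i}$, letting $A$ run over a countable base of $\U$. It follows that $\pi$ is $\mu$-a.e.\ a Dirac mass where the averaged covariance is nonsingular. Where it has a null vector $\xi$, the measure $\pi$ is carried by $\{u:\sigma^T\xi=0\}$. The displayed set is closed and convex, so it contains the averaged coefficients and cost. Filippov's measurable selection lemma gives a feedback with the same generator and no greater cost.\hfill$\Box$

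\medskip
For the planar system \eqref{eq:GH}, convexity is thus needed only within each level set of $u\mapsto\Sigma_u$. None is needed when this map is injective.

\section{Non-Existence of Optimal Controls}\label{sec:nonexistence}

\begin{theorem}\label{thm:nonexist}
Let Assumption~\ref{ass:regular} hold, and suppose that (C1) or (C2) fails at some point of $Q$. Then there are a smooth running cost, a time $s$, and a ball of initial states $x$, such that the infimum in Problem (E) from $(s,x)$ is zero and is attained by no admissible control.
\end{theorem}

By the constant-rank assumption, the failure persists on an open set. Let $\U_0$ be the set of actions involved, namely $\{u,v\}$ for (C1) and $\{u,v,w\}$ for (C2). Until the end of the proof only these actions are used. We regard $\Lambda$ as a probability vector, use the $\ell^1$ norm, and put $\beta_*:=\frac12(\delta_u+\delta_v)$.

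Laws of $(X,\Lambda)$ are compared using uniform convergence of $X$ and weak convergence of $\Lambda$. The laws of relaxed controls starting from a compact set form a compact set. Each is a limit of laws of admissible controls with the same starting point, by the chattering lemma for Lipschitz coefficients; see~\cite{ENJ} and~\cite[Section 4]{ET}.

\begin{definition}
A \emph{layout} $(O,\beta,G)$ on a time interval consists of the following.
\begin{itemize}
\item[(i)] Open subsets $O_a$ of space-time, $a\in\U_0$, called walls. We say that $a$ is forbidden on $O_a$.
\item[(ii)] A map $\beta$ from space-time to probability vectors, uniformly continuous between finitely many jump times, with $\beta_a=0$ on $O_a$.
\item[(iii)] An open set $G$, disjoint from all walls, on which $\beta=\beta_*$.
\end{itemize}
A relaxed control \emph{respects} the layout if $\Lambda_a(t)=0$ a.e.\ on $\{Z_t\in O_a\}$, for each $a$. It \emph{follows} the layout if $\Lambda_t=\beta(Z_t)$ a.e.
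\end{definition}

Both properties define closed sets of laws, and following implies respecting. Controls which follow a layout exist from any initial law, since the coefficients are bounded and continuous in space.

\subsection{Two Model Problems}

We use two systems with constant coefficients, on the torus with period $2\pi$. Their spatial generators are
\begin{align*}
\text{Model 1:}&\qquad u:\ \partial_y,\qquad v:\ -\partial_y;\\
\text{Model 2:}&\qquad u:\ \tfrac12\alpha_u\partial_y^2,\qquad v:\ \tfrac12\alpha_v\partial_y^2,\qquad w:\ \tfrac12\partial_\xi^2,
\end{align*}
where $\alpha_u\neq\alpha_v$ are nonnegative. An \emph{$\eps$-trap} is a layout on $(0,1)$ such that, for every initial law,
\begin{align}
\E\Big|\int_0^1\Lambda_t\,dt-\beta_*\Big|&<\eps\qquad\text{for each control which respects it},\label{eq:T1}\\
\E\int_0^1\one_{G^c}(Z_t)\,dt&<\eps\qquad\text{for each control which follows it}.\label{eq:T2}
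\end{align}
A trap enforces the mixture $\beta_*$ on average, yet leaves room for finer traps along most of a path which follows it.

\begin{lemma}\label{lem:trap}
Both models have $\eps$-traps for every $\eps>0$.
\end{lemma}

\noindent\textbf{Proof:} For an angle $p$, let $|p|$ be its distance to $2\pi\mathbb{Z}$. Let $\kappa$ be continuous, odd and nondecreasing, with $\kappa=0$ on $[0,1]$ and $\kappa=1$ on $[2,\infty)$. Let $N$ be a large integer.

\medskip
\noindent\textbf{Step 1.} In Model 1, take an integer $n>\pi N^2$ and let $p:=ny$. Forbid $u$ where $\sin p>1/2$, and $v$ where $\sin p<-1/2$. The first wall cannot be crossed upwards, nor the second downwards. So $|\int_0^1(\Lambda_u-\Lambda_v)\,dt|\leq4\pi/n$, which gives \eqref{eq:T1}.

During the windows $[j/N,j/N+N^{-2}]$, put $\beta_u-\beta_v:=-\kappa(8\sin p)$. At other times, put $\beta_u-\beta_v:=-\kappa(4\sin p)$. Let $G$ be the set $\{|\sin p|<1/4\}$ outside the windows. Along a path which follows $\beta$, $|p|$ is nonincreasing. The times at which $|\sin p|\geq1/4$ thus form an interval. It contains no complete window, since the speed of $p$ would there be $n$. The time spent outside $G$ is therefore at most $3/N$.

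\medskip
\noindent\textbf{Step 2.} In Model 2, we first force $\xi$ to record the path of $y$. Put $\gamma:=N^{-2}$, and choose rapidly increasing integers $n_1,\ldots,n_N$, large in terms of $N$. During the $k$-th period $((k-1)/N,k/N)$, let $p:=n_k\xi-y$. Forbid $u$ and $v$ where $|p|>\gamma$, and forbid $w$ where $\gamma-2\gamma^2<|p|<\gamma-\gamma^2$.

Take a smooth function $\phi$ on the circle which equals $\gamma-p^2/2$ for $|p|\leq\gamma-2\gamma^2$, equals $|p|(2\pi-|p|)/2$ for $|p|\geq\gamma-\gamma^2$, and has values in $[0,4\gamma]$ in between. Then $\phi''=-1$ wherever $w$ is allowed. For a control which respects these walls, the drift of $\phi(p_t)$ is at most $C_\gamma-n_k^2\Lambda_w/2$, and
\[
\Lambda_w\geq\one_{\{|p|>\gamma\}}\geq(\phi(p)-4\gamma)/5.
\]
It follows that $\E\int\Lambda_w\,dt\leq C_\gamma n_k^{-2}$ over the $k$-th period. By Gronwall's inequality and $|p|\leq\gamma+\phi(p)$, also $\E|p|\leq C\gamma$ at the end of that period.

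By Doob's inequality, the largest displacement of $\xi$ after time $i/N$ has second moment at most $C_\gamma\sum_{k>i}n_k^{-2}$. We make this smaller than $(\gamma/n_i)^2$. Consequently
\begin{equation}\label{eq:memory}
\E\sup_{t\geq i/N}|n_i\xi_t-y_{i/N}|\leq C\gamma,\qquad i=1,\ldots,N.
\end{equation}

\medskip
\noindent\textbf{Step 3.} We read the mixture from the recorded quadratic variation. Let $\bar\alpha:=(\alpha_u+\alpha_v)/2$ and $\Delta_t:=\int_0^t(\Lambda_u-\Lambda_v)\,dr$, so that
\[
\langle y\rangle_t=\bar\alpha t+\tfrac12(\alpha_u-\alpha_v)\Delta_t-\bar\alpha\int_0^t\Lambda_w\,dr.
\]
In the $k$-th period, define
\[
\widehat\Delta(t,\xi):=\frac{2}{\alpha_u-\alpha_v}\Big(\sum_{i=2}^{k-1}|n_i\xi-n_{i-1}\xi|^2-\bar\alpha t\Big).
\]
The process $y$ is a martingale with bounded diffusion coefficient. The sums of its squared increments on the grid therefore approximate $\langle y\rangle$, uniformly in time, with mean error $O(N^{-1/2})$. Measuring increments on the circle and omitting the first one adds $O(N^{-1})$. By \eqref{eq:memory},
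\[
\mathcal{E}:=\sup_t|\widehat\Delta(t,\xi_t)-\Delta_t|\qquad\text{satisfies}\qquad\E\,\mathcal{E}\leq CN^{-1/2}.
\]
Let $e:=N^{-1/4}$. Forbid also $u$ where $\widehat\Delta>2e$, and $v$ where $\widehat\Delta<-2e$. Then $|\Delta_t|$ cannot increase while it exceeds $2e+\mathcal{E}$. Hence $|\Delta_1|\leq2e+\mathcal{E}$, and \eqref{eq:T1} holds for $N$ large.

\medskip
\noindent\textbf{Step 4.} Let $\beta_w$ be a continuous function of $|p|$, increasing from $0$ at $\gamma-\gamma^2$ to $1$ at $\gamma$, and constant on either side. Define $\beta_u$ and $\beta_v$ by $\beta_u-\beta_v:=-(1-\beta_w)\kappa(\widehat\Delta/e)$. Within the open periods, let
\[
G:=\{|p|<\gamma-2\gamma^2,\ |\widehat\Delta|<e\}.
\]
This is a layout. Under a control which follows it, on the event $\{\mathcal{E}<e\}$ we have $\Delta\equiv0$ and $|\widehat\Delta|<e$ throughout. The complement has probability $O(N^{-1/4})$. The expected time in $\{|p|>\gamma\}$ is small by Step 2.

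It remains to bound the time in $F:=\{\gamma-2\gamma^2\leq|p|\leq\gamma\}$. Choose a smooth periodic $\phi_1$ with $|\phi_1|\leq C\gamma^2$, such that $\phi_1''\geq\one_F$ for $|p|\geq\gamma/2$ and $\phi_1''\geq-C\gamma$ elsewhere. We have $d\langle p\rangle\leq C\,dt$ on $\{|p|<\gamma/2\}$, and $d\langle p\rangle\geq(\bar\alpha\wedge1)\,dt$ on $\{|\widehat\Delta|<e\}$. It\^o's formula in each period bounds the total expected time in $F\cap\{|\widehat\Delta|<e\}$ by $C(N\gamma^2+\gamma)$. This proves \eqref{eq:T2}.\hfill$\Box$

\begin{lemma}\label{lem:stable}
Each $\eps$-trap has a tolerance $\delta>0$ with the following property. Let $\varsigma$ be a stopping time with $\mathbb{P}(\varsigma<1)\leq\delta$. Suppose that, before $\varsigma$, a process on the torus is an It\^o process whose drift and covariance are within $\delta$ of those of the model under $\Lambda$. Then \eqref{eq:T1} holds if the trap is respected before $\varsigma$, and \eqref{eq:T2} holds if it is followed before $\varsigma$.
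\end{lemma}

\noindent\textbf{Proof:} Otherwise there are counterexamples with $\delta\to0$. Stopped at $\varsigma$, their laws are tight. A limit is a relaxed control of the model which respects, respectively follows, the trap. The left side of \eqref{eq:T1} is continuous in the law, and that of \eqref{eq:T2} is upper semicontinuous. The limit therefore contradicts the definition of a trap.\hfill$\Box$

\subsection{Construction of the Cost}

Fix an interval $I=(s,s')$ of length at most one and a Euclidean ball $B$, such that $\overline{I}\times\overline{B}$ lies in a small open subset of $Q$ on which the chosen condition fails.

\begin{lemma}\label{lem:refine}
Let $(O,\beta,G)$ be a layout on $I\times\R^d$ with $G\subset I\times B$. Let $\phi\in C_c^\infty(G)$ with $0\leq\phi\leq1$, and let $\eps>0$. There is a layout $(O',\beta',G')$, with $O'_a\supset O_a$ and $G'\subset G$, such that
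\begin{align}
\E\sup_{t\in I}\Big|\int_s^t\big(\Lambda_r-\beta(Z_r)\big)dr\Big|&\leq C\eps&&\text{for controls which respect it},\label{eq:R1}\\
\E\int_I(\phi-\one_{G'})(Z_t)\,dt&\leq C\eps&&\text{for controls which follow it}.\label{eq:R2}
\end{align}
Here $C$ is an absolute constant.
\end{lemma}

\noindent\textbf{Proof: Step 1.} Divide $I$ into slots of small length $h$, and rescale each slot to $(0,1)$. We first construct smooth weights $\eta_j\geq0$ with sum $\phi$, and maps to a torus, with three properties:
\begin{itemize}
\item the overlap of the weights is bounded independently of $h$;
\item $h(|L^a\eta_j|+|\sigma_a\eta_j|^2)\to0$ uniformly as $h\to0$, for $a\in\U_0$;
\item while $\eta_j(Z)>0$, the $j$-th image of the rescaled process has coefficients within the tolerance of a model $\eps$-trap, taken from a finite list independent of $h$.
\end{itemize}

Suppose that (C2) fails. At each point of $\operatorname{supp}\phi$ there are linear forms $y,\xi$ on $\R^d$ with
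\[
y(\sigma_u)^2\neq y(\sigma_v)^2,\qquad y(\sigma_w)=0,\qquad\xi(\sigma_u)=\xi(\sigma_v)=0,\qquad\xi(\sigma_w)=1.
\]
Near that point, the rescaled process $(y(X),\xi(X))/\sqrt{h}$ has covariance close to that of Model 2, and drift $O(\sqrt{h})$. A finite partition of unity, independent of $h$, has the required properties.

Suppose that (C1) fails. For each $z'=(t',x')\in I\times B$, there is a polynomial $\zeta$, with uniformly bounded coefficients, such that at $z'$
\[
\sigma_a\zeta=\sigma_a\sigma_{a'}\zeta=0\quad(a,a'\in\U_0),\qquad L^u\zeta=1,\qquad L^v\zeta=-1.
\]
Indeed, choose its spatial differential to annihilate $\D^2_{uv}$ and to equal $2$ on $b_u-b_v$. Since the bracket is annihilated, the second derivatives along a frame of $\D_{uv}$ form a symmetric matrix, which a quadratic term cancels. A multiple of $t$ adjusts the last two values.

Let $h=r^{5/2}$, and consider the norms
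\[
\|(t,x)\|_{z'}:=r^{-2}|t|+r^{-1}|x|+r^{-3/2}\operatorname{dist}(x,\D_{uv}(z')).
\]
On the cell $\{\|z-z'\|_{z'}<1\}$, Taylor's formula gives $\sigma_a\zeta=O(r^{3/2})$ and $L^a\zeta=\pm1+O(r)$. The rescaled process $\zeta(Z)/h$ therefore has drift $\Lambda_u-\Lambda_v+O(r)$ and variance $O(r^{1/2})$, so it approximates Model 1.

The norms at points of one cell are comparable, uniformly in $r$, because $\D_{uv}$ is a smooth bundle. The partition of unity for slowly varying metrics~\cite[Theorem 1.4.10]{Hormander} is subordinate to such cells, and its overlap and its derivatives in these norms are uniformly bounded. Multiply it by $\phi$. Since $\|(0,\sigma_a)\|\leq C/r$, and bounded vectors have norm at most $C/r^2$, we get $|L^a\eta_j|+|\sigma_a\eta_j|^2\leq Cr^{-2}=o(1/h)$.

\medskip
\noindent\textbf{Step 2.} We combine the traps by sharing time among them. In each slot, pull back the $j$-th trap to obtain a \emph{mode} $(O^j,\beta^j,G^j)$, with weight $\eta_j$ and target $\beta_*$. For each $a\in\U_0$, add a pure mode, which forbids all other actions everywhere, has feedback and target $\delta_a$, and has empty $G^j$. Give it the weight $(1-\phi)\beta_a$.

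All weights now sum to one, and the weighted sum of the targets is $\beta$. At most $J$ weights are nonzero at any point, with $J$ independent of $h$. Order the modes, and divide $[0,1]$ into consecutive intervals $I_j(z)$ whose lengths are the weights at $z$.

Fix an integer $K\geq J/\eps$, and group the slots into blocks of $K$. In the $k$-th slot of a block, let
\[
\omega_j(z):=K\,\big|I_j(z)\cap[\tfrac{k-1}{K},\tfrac{k}{K}]\big|,\qquad
R_j:=\big\{z:[\tfrac{k-1}{K},\tfrac{k}{K}]\subset\operatorname{int}I_j(z)\big\}.
\]
Remove from $R_j$ the endpoints of the slot and the jump times of $\beta$, so that it is open. Define, slot by slot,
\[
O'_a:=O_a\cup\bigcup_j(R_j\cap O^j_a),\qquad\beta':=\sum_j\omega_j\beta^j,\qquad G':=\bigcup_j(R_j\cap G^j).
\]
The $R_j$ are disjoint, and $\beta'=\beta^j$ on $R_j$. On $O_a$, all trap modes and the pure mode $a$ have zero weight, so $\beta'_a=0$ there. Thus we have a layout with the stated inclusions.

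\medskip
\noindent\textbf{Step 3.} Condition on the past at the start of a complete block which contains no jump time of $\beta$, and let $z$ be the position. By It\^o's formula for the trap weights, and uniform continuity for the others, the vector of weights changes by less than $1/K$ in $\ell^1$ during the block, with probability tending to one as $h\to0$. It suffices to check this for the at most $J$ weights which are positive at $z$, since their sum is one. The convergence is uniform in $z$ and in the control.

If mode $j$ has weight $\eta$ at $z$, there are at least $K\eta-4$ values of $k$ with $[(k-2)/K,(k+1)/K]\subset I_j(z)$. In each such slot, the process stays in $R_j$ with probability tending to one. Lemma~\ref{lem:stable} then applies to trap modes, and pure modes prescribe the action. At most $4J$ slots remain.

For a control which respects the new layout, the conditional mean of the block average of $\Lambda-\beta(Z)$ is therefore at most $C\eps$ in norm. For one which follows it, the conditional mean of the block average of $(\phi-\one_{G'})(Z)$ is at most $C\eps$. Summing over blocks gives \eqref{eq:R2}, since the omitted blocks have total length tending to zero. The centered block integrals are martingale differences with total variance $O(Kh)$. Doob's inequality gives \eqref{eq:R1} for $h$ small.\hfill$\Box$

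\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:nonexist}: Step 1.} Consider controls starting at time $s$ from the closed ball concentric with $B$ and of half its radius. Shorten $I$ so that each of them stays in $B$ during $I$ with probability greater than $3/4$. Let
\[
\Xi_n:=\E\sum_{I'}\Big|\int_{I'}(\Lambda_t-\beta_*)\,dt\Big|,
\]
where $I'$ runs over the partition of $I$ into $2^n$ equal intervals. This is a continuous function of the law. We construct layouts $(O^n,\beta^n,G^n)$, with increasing walls, such that
\begin{align}
\E\int_I\one_{G^n}(Z_t)\,dt&>\tfrac34|I|&&\text{for controls which follow layout }n,\label{eq:I1}\\
\Xi_n&<\tfrac12|I|&&\text{for controls which respect layout }n+1.\label{eq:I2}
\end{align}

Start with no walls, $\beta^0\equiv\beta_*$ and $G^0=I\times B$. Given layout $n$, let $\mathcal{S}$ be the compact set of laws which follow it. By \eqref{eq:I1}, $\Xi_n<|I|/2$ on $\mathcal{S}$. By compactness, there are $\iota>0$ and $\phi\in C_c^\infty(G^n)$, with $0\leq\phi\leq1$, such that $\E\int_I\phi(Z_t)\,dt>\frac34|I|+\iota$ on $\mathcal{S}$. Both strict inequalities hold in a neighborhood of $\mathcal{S}$.

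Apply Lemma~\ref{lem:refine}. By \eqref{eq:R1}, any limit, as $\eps\to0$, of laws which respect the refined layouts belongs to $\mathcal{S}$. For $\eps$ small, all such laws therefore lie in that neighborhood. This gives \eqref{eq:I2}. Together with \eqref{eq:R2}, it gives \eqref{eq:I1} for $n+1$.

\medskip
\noindent\textbf{Step 2.} Choose bounded smooth functions $\ell(\cdot,a)\geq0$ which are positive exactly on $\bigcup_nO^n_a$ for $a\in\U_0$, and exactly on $I\times\R^d$ for $a\notin\U_0$. A limit point of laws which follow the successive layouts respects all of them. It incurs no cost, even if the cost is integrated up to $T$. By the chattering lemma, the infimum in Problem (E) is zero.

Suppose that an admissible control has zero cost. During $I$ and before $\tau$, it uses only actions in $\U_0$, a.e., and respects every layout. Let it follow layout $n+1$ after $\tau$. The resulting relaxed control satisfies \eqref{eq:I2}.

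On the event $\{\tau\geq s'\}$, which has probability greater than $3/4$, it is the original control throughout $I$. There $\Lambda_t$ is a Dirac mass, so $|\Lambda_t-\beta_*|\geq1$. Dyadic averages converge in $L^1(I)$, and hence $\liminf_n\Xi_n\geq\frac34|I|$. This contradicts \eqref{eq:I2}.\hfill$\Box$

\end{document}
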